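# Identifiability and Likelihood-based Inference in Boltzmann Machines of Arbitrary Architecture under Logarithmic Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent Monte Carlo methods allow a Boltzmann machine to be fitted by maximum likelihood without a bipartite or layered architecture. This raises the question of which architectures can be recovered from their visible nodes at all. We give a criterion for general graphs, at the optimal order. Suppose that the graph has $N$ nodes and that every hidden node is joined to the visible nodes by $C\log N$ disjoint paths, where $C$ is an absolute constant. Then, for almost every parameter, the visible distribution determines all couplings up to relabeling of the hidden nodes. It also determines the graph among machines of no larger size. Consequently, maximum likelihood is asymptotically efficient, and penalized likelihood selects the hidden graph consistently. The order $\log N$ cannot be lowered. Depth, cycles and the proportion of hidden nodes are otherwise unrestricted. In particular, any $C\log N$ nodes of a $C\log N$-connected Ising model generically determine the whole model.

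## 1. Introduction

A Boltzmann machine is an Ising model in which only some nodes are observed (Ackley et al., 1985). Its restricted (RBM) and deep (DBM) versions owe their shape mainly to computational convenience. Chen, Bhadra and Chakraborty (2026) propose importance sampling from the underlying independence model as a way of fitting machines of *any* architecture, and they argue for the full likelihood on grounds of statistical efficiency. That argument presupposes that the visible distribution determines the parameter and that the Fisher information is nonsingular. Their theory for the partially observed case concerns convergence to a stationary point, and leaves both properties open.

Existing identifiability results rely on special structure. They cover latent trees (Chang, 1996), locally tree-like models with correlation decay (Anandkumar and Valluvan, 2013), and graphs with one hidden node (Stanghellini and Vantaggi, 2013). Arguments based on Kruskal's theorem (Allman et al., 2009) extend to directed models whose layers shrink with depth (Gu and Dunson, 2023). Cueto et al. (2010) conjectured that the RBM has the expected dimension. Montúfar and Morton (2017) proved this, and also obtained dimension results for interacting hidden nodes that are each coupled to the visible ones. Gordon et al. (2024) study identifiability of products of experts. We know of no criterion for a general graph in which most nodes are hidden and lie far from every observed node.

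This article gives such a criterion. A separator of $k$ binary nodes can transmit at most $2^k-1$ parameters, so a bottleneck of logarithmic size can destroy identifiability. We prove that, up to a constant factor, excluding bottlenecks of size $\log N$ is enough. The condition is checkable by maximum flow. It allows graphs of logarithmic deg, and depths exponential in the width. The proof has two parts. We first show that no nonzero polynomial of bounded degree has conditional mean zero given the visible nodes. We then show that this linear property, in degree four, forces global uniqueness.

Section 2 introduces the model and the obstruction. Section 3 establishes the linear property, Section 4 derives identifiability, and Section 5 gives the consequences for the likelihood. Section 6 concludes. Longer proofs are in the Supplementary Material.

## 2. Preliminaries

### 2.1 Boltzmann machines on a general graph

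Let $G=(V\cup H,E)$ have $p$ visible nodes $V$ and $m\ge1$ hidden nodes $H$, and put $N=p+m$. For $x=(\mathbf v,\mathbf h)\in\{0,1\}^N$, define
$$
q_\theta(x)=\exp\Big\{\sum_a\theta_ax_a+\sum_{ab\in E}\theta_{ab}x_ax_b\Big\},\qquad p_\theta(\mathbf v)=\frac1{z(\theta)}\sum_{\mathbf h}q_\theta(\mathbf v,\mathbf h).
$$
There are $D(G)=N+|E|$ parameters. We call $(G',\theta')$ a *relabeling* of $(G,\theta)$ if the joint distributions agree after a graph isomorphism fixing every visible node, followed by flips $h_a\mapsto1-h_a$ of some hidden nodes. Relabelings have the same visible distribution.

A property holds *generically* if it holds off the zero set of a nonzero polynomial in the weights $e^{\theta_a},e^{\theta_{ab}}$. We repeatedly use the following principle. A matrix whose entries are polynomials in the weights has independent columns generically if it has them at one complex value of the weights, or in one limit after rescaling its columns.

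### 2.2 Connectivity and bottlenecks

For a set $U$ of nodes, let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$. Define
$$
\kappa(G)=\min\{|\partial U|:\ \emptyset\ne U\subseteq H\}.
$$
By Menger's theorem, $\kappa(G)\ge k$ exactly when every hidden node has $k$ paths to $V$ that share only their starting point.

**Proposition 1.** *Suppose that for some $U\subseteq H$, the nodes of $U$ and the edges meeting $U$ together number at least $2^{|\partial U|}$. Then the Fisher information is singular everywhere, and almost every $\theta$ lies on a curve along which $p_\theta(\mathbf v)$ is constant.*

*Proof.* Sum out $x_U$. The parameters in question then enter only through a positive function of $x_{\partial U}$, whose scale is irrelevant. Hence they enter through at most $2^{|\partial U|}-1$ numbers. The second claim follows from the constant rank theorem. ∎

For example, the complete graph on $N\ge4$ nodes with $p=\lfloor\log_2N\rfloor$ has $\kappa(G)=\lfloor\log_2N\rfloor$ and is not identifiable.

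## 3. Completeness of Conditional Moments in Well-Connected Graphical Models

Let $\mathcal P_d$ be the space of multilinear polynomials in $x$ of degree at most $d$. Call $\theta$ *$d$-complete* if the only $Q\in\mathcal P_d$ with $\mathbb E_\theta[Q(x)\mid\mathbf v]=0$ for all $\mathbf v$ is $Q=0$. The scores of the visible likelihood are centered conditional means of quadratics. Thus $2$-completeness already implies that the Fisher information is nonsingular.

**Theorem 2.** *For every $d\ge1$ there is a constant $C_d$ such that, if $\kappa(G)\ge C_d\log N$, then $\theta$ is generically $d$-complete.*

The idea is to split the graph into independent, rarely active *probes* and a constant number of *readers*. Activating a set of probes perturbs the other nodes, and the readers report which set was active. Two propositions make this precise.

Fix $d$, and put $t=2d+1$, $\kappa=\kappa(G)$ and $R=\dim\mathcal P_d\le(N+1)^d$. Couplings within $V$ do not affect conditional means given $\mathbf v$, so in this section we may assume that $V$ is a clique. The graph is then $\kappa$-connected. Indeed, after deleting fewer than $\kappa$ nodes, a component without visible nodes would contradict the definition of $\kappa$.

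Given a partition of the nodes into probes $X$ and readers $Z_1,\dots,Z_t$, the *reduced machine* sets three groups of parameters to zero: the node parameters on $X$, the couplings within $X$, and the couplings between different readers. For $B\subseteq X$ with indicator vector $1_B$, its weight factorizes as
$$
q_\theta(1_B,z_1,\dots,z_t)=\prod_{i=1}^tq_{i,B}(z_i),\qquad q_{i,B}(z_i)=q_{i,\emptyset}(z_i)\prod_{a\in B}\exp\Big\{\sum_{b\in Z_i}\theta_{ab}z_{i,b}\Big\},
$$
where $\theta_{ab}=0$ for non-edges. The *signature* $\sigma_i(B)$ is the function of the visible nodes of $Z_i$ obtained by summing $q_{i,B}$ over the hidden nodes of $Z_i$.

**Proposition 3.** *There are positive constants $A,c,C_0$, depending only on $d$, with the following property. If $\kappa\ge C_0\log N$, then there are an integer $1\le j\le A\log N/\log\log N$ and a partition such that:*

*(a) each $G[Z_i]$ is $\lceil c\kappa\rceil$-connected, and each $Z_i$ contains at least $c\kappa$ visible nodes and at least $c\kappa$ neighbors of every node;*

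*(b) generically in the reduced machine, the only $Q\in\mathcal P_d$ satisfying $\sum_zq_\theta(1_B,z)Q(1_B,z)=0$ for all $B\subseteq X$ with $|B|\le j$ is $Q=0$.*

**Proposition 4.** *Suppose that (a) holds and $R(4j)^{4j}\le2^{c\kappa}$. Let $\mathcal B$ be any family of at most $R$ subsets of $X$, each of size at most $j$. Then, for each $i$, the signatures $\sigma_i(B)$, $B\in\mathcal B$, are generically linearly independent.*

The proofs are in Supplementary Sections S.1.1 and S.1.3.

*Proof of Theorem 2.* Take the partition of Proposition 3. Since $j\log(4j)=O(\log N)$, Proposition 4 applies when $C_d$ is large. Fix real parameters of the reduced machine at which both conclusions hold, simultaneously for all the finitely many families $\mathcal B$.

Let $\rho_B(Q)$ be the sum of $q_\theta(1_B,z)Q(1_B,z)$ over the hidden reader nodes. It is a function of the visible reader nodes, that is, a tensor with $t$ factors. Number the probes $1,2,\dots$ and put $w(B)=\sum_{a\in B}(1+2^{-a})$. These numbers are distinct, and smaller sets have smaller $w$. Now give probe $a$ the node parameter $w(\{a\})\log\varepsilon$. It suffices to show that
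$$
\Lambda_\varepsilon=\sum_{B\subseteq X}\varepsilon^{w(B)}\rho_B
$$
is injective on $\mathcal P_d$ for small $\varepsilon$. This is because $\Lambda_\varepsilon Q$ is obtained from $\sum_{\mathbf h}q_\theta Q$ by a further sum over the visible probes.

Let $\mathcal K_B$ be the common kernel in $\mathcal P_d$ of the maps $\rho_{B'}$ with $w(B')<w(B)$. Let $W_B$ be a complement of $\mathcal K_B\cap\ker\rho_B$ in $\mathcal K_B$, and put $\mathcal B=\{B:W_B\ne0\}$. By (b), $\mathcal P_d=\bigoplus_{B\in\mathcal B}W_B$ and all members of $\mathcal B$ have size at most $j$. In particular $|\mathcal B|\le R$. For $Q\in W_B$ we have $\varepsilon^{-w(B)}\Lambda_\varepsilon Q\to\rho_B(Q)$, and $\rho_B$ is injective on $W_B$. It remains to show that the images of the $\rho_B$, $B\in\mathcal B$, form a direct sum.

In each tensor factor, extend $\{\sigma_i(B):B\in\mathcal B\}$ to a basis. A monomial of degree at most $d$ involves at most $d$ readers. Therefore the image of $\rho_B$ lies in the span of the basis tensors whose $i$th factor is $\sigma_i(B)$ for at least $d+1$ values of $i$. Since $t=2d+1$, these sets of basis tensors are disjoint for different $B$. ∎

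**Remark 3.1.** Computing a generic rank in a limit of large parameters follows Cueto et al. (2010). The last step above is related to the use of three conditionally independent views in Allman et al. (2009). The weights $\pm1$ and $\sqrt{-1}$ in Section S.1.1 come from the calculus of graph states (Hein et al., 2004). Krivelevich et al. (2025) use vertex partitions to certify a generic rank in rigidity theory.

## 4. Applications to Identifiability of Partially Observed Graphical Models

Put $C=\max(C_4,3)$, and call $G$ *well connected* if $\kappa(G)\ge C\log N$. The main result is as follows.

**Theorem 5.** *Let $G$ be well connected. For almost every $\theta$, the following holds. Suppose that $(G',\theta')$ is a Boltzmann machine on the same visible nodes, with the same visible distribution and with $D(G')\le D(G)$. Suppose also that $G'$ either has at most $m$ hidden nodes or is well connected. Then $(G',\theta')$ is a relabeling of $(G,\theta)$.*

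See Supplementary Section S.1.4 for a proof. Taking $G'=G$ gives global identifiability of the parameter. No genericity is required of $\theta'$. By Proposition 1, the theorem fails if $C\log N$ is replaced by $\lfloor\log_2N\rfloor$.

**Example 1** (Full and restricted machines). Here $\kappa(G)=p$, so the theorem applies whenever $N\le e^{p/C}$.

**Example 2** (DBM). Suppose that consecutive layers are completely joined. For any hidden set $U$, the set $\partial U$ contains the whole layer preceding the first layer that meets $U$. So it suffices that every layer has width at least $C\log N$. The widths may grow or shrink, and the depth may be exponential in the smallest width.

**Example 3** (Sparse networks with few observed nodes). If $G$ is $k$-connected and $p\ge k$, then $\kappa(G)\ge k$ wherever the visible nodes are placed. This covers, with probability tending to one, an Erdős–Rényi graph whose mean degree is a sufficiently large multiple of $\log N$. Any $\lceil C\log N\rceil$ of its nodes may be the visible ones. Almost all hidden nodes then have no visible neighbor.

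**Remark 4.1.** For competitors with at most $m$ hidden nodes, the proof uses only that $\kappa(G)\ge2$ and that some $\theta$ is $4$-complete. A specific graph of moderate size can therefore be certified by one rank computation, without reference to $C$.

## 5. Theoretical Properties of Likelihood-based Inference

Let $\ell_n(G',\theta')$ be the log-likelihood of $n$ independent observations of $\mathbf v$ from $(G,\theta_0)$. Let $I(\theta_0)$ be the Fisher information of one observation. The graph is fixed as $n\to\infty$.

**Theorem 6.** *Let $G$ be well connected. For almost every $\theta_0$:*

*(a) With probability tending to one, $\ell_n(G,\cdot)$ attains its maximum over $\mathbb R^{D(G)}$. After relabeling, any maximizer $\hat\theta_n$ satisfies $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathrm N(0,I(\theta_0)^{-1})$.*

*(b) Consider a finite collection of graphs containing $G$, each of which has at most $m$ hidden nodes or is well connected. With probability tending to one, every maximizer of $\sup_{\theta'}\ell_n(G',\theta')-\frac12D(G')\log n$ over the collection is $G$, up to a permutation of the hidden nodes.*

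The proof is in Supplementary Section S.1.5. The parameter space is not assumed compact.

## 6. Conclusions and Future Works

The connectivity needed to guarantee generic identifiability of a Boltzmann machine is of order exactly $\log N$. Above this level, the classical case for the likelihood holds for every architecture.

Three limitations remain. The constant produced by our proof is large. The statistical statements are asymptotic, and we do not bound the smallest eigenvalue of $I(\theta_0)$, which may be tiny for distant hidden nodes. Finally, our hypothesis excludes large graphs of bounded degree. Proposition 1 suggests that the local condition $|\partial U|\ge C\log(|U|+1)$ for all $U\subseteq H$ might suffice, but we have not proved this.

---

# Supplementary Material

## S.1 Proofs

### S.1.1 Proof of Proposition 3

We use the following theorem of Censor-Hillel et al. (2017). There are absolute constants $c_1,C_1>0$ with this property: if each node of a $k$-connected graph on $N$ nodes is kept independently with probability $s$, and $ks^2\ge C_1\log N$, then the kept nodes induce a graph of connectivity at least $c_1ks^2$ with probability $1-o(1)$ as $N\to\infty$.

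Choose a large constant $A_0=A_0(d)$, and then a much larger $C_0$. Since $N>\kappa\ge C_0\log N$, we may take $N$ as large as needed. Put
$$
\ell=\log N,\quad L=\lceil A_0\ell/\log\ell\rceil,\quad\beta=\lceil2(t+1)\log\ell\rceil,\quad M=\lceil\ell^4\rceil,\quad y=\lceil A_0\ell\rceil,\quad j=dL .
$$
We may assume that $\kappa\ge L\beta+y$.

**① Three types of node.** Call a set of $\beta$ nodes *rich* if it has at least $M$ common neighbors. Classify each node $u$ as follows.

- It is *heavy* if its degree is at least $M$. Fix a set $A_u$ of $M$ neighbors.
- It is *relayed* if it is not heavy and its neighborhood contains $L$ disjoint rich sets $J_{u,1},\dots,J_{u,L}$. Fix a set $A_{u,l}$ of $M$ common neighbors of each $J_{u,l}$. All members of a rich set are heavy.
- Otherwise it is *light*. Deleting a maximal family of disjoint rich sets from its neighborhood leaves at least $\kappa-L\beta\ge y$ nodes. So we can fix a set $Y_u$ of $y$ neighbors that contains no rich set.

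**② The partition.** Assign each node independently and uniformly to one of the $t+1$ classes $X,Z_1,\dots,Z_t$. By the cited theorem and Chernoff's bound, (a) holds with probability $1-o(1)$ for some $c=c(d)$. With probability $1-o(1)$, each of the sets $A_u$, $A_{u,l}$ and $Y_u$ also has at least a fraction $1/(2t+2)$ of its nodes in $X$.

Give *level* 1 to relayed nodes outside $X$, level 2 to the other nodes outside $X$, and level 3 to nodes in $X$.

**③ A complex specialization.** Attach independent fair bits $\omega_e$ to the edges. For $u\notin X$, let $r_u\in\mathbb F_2^X$ have coordinate $\omega_{ua}$ at each neighbor $a\in X$, and zero elsewhere. Define
$$
g_u=r_u+\sum_b\omega_{ub}r_b\ \ (\text{level }1),\qquad g_u=r_u\ \ (\text{level }2),\qquad g_u=1_{\{u\}}\ \ (\text{level }3),
$$
where $b$ runs over the heavy neighbors of $u$ in its own class. Write $g_S=\sum_{u\in S}g_u$.

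Give weight $(-1)^{\omega_e}$ to the edges appearing in these formulas, and weight $1$ to all other edges. Give the nodes of levels 1, 2 and 3 the weights $\eta$, $\mathrm i=\sqrt{-1}$ and $1$, respectively. This specializes the reduced machine.

For $|S|\le d$, let $Q_S$ be the product of $x_u$ over the level 1 nodes of $S$ and of $(-1)^{x_u}$ over its other nodes. These polynomials form a basis of $\mathcal P_d$. Consider the matrix with entries $\sum_zq_\theta(1_B,z)Q_S(1_B,z)$. Divide column $S$ by one factor of $\eta$ for each level 1 node of $S$, and let $\eta\to0$. In the surviving terms, the active level 1 nodes are exactly those of $S$.

The sum over level 2 now factorizes. With $s_b=(-1)^{\langle r_b,1_B\rangle}$, node $b$ contributes
$$
1+\mathrm i\,s_b(-1)^{\gamma_b}=(1+\mathrm i\,s_b)(-\mathrm i\,s_b)^{\gamma_b},
$$
where $\gamma_b\in\{0,1\}$ is the coefficient of $r_b$ in the defining expansion of $g_S$. Up to nonzero row and column factors, the limiting matrix is therefore $\big((-1)^{\langle g_S,1_B\rangle}\big)_{|B|\le j,\,|S|\le d}$.

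Say that a real function of $g\in\mathbb F_2^X$ has *degree at most $j$* if it is a linear combination of the characters $(-1)^{\langle g,1_B\rangle}$ with $|B|\le j$. To prove (b), it suffices to find functions $P_S$ of degree at most $j$ for which the square matrix $(P_S(g_{S'}))$ is invertible.

**④ Tests for single nodes.** We claim that, with probability $1-o(1)$, every node $u$ has a function $\varphi_u$ of degree at most $L$, with $|\varphi_u|\le1$ and $\varphi_u(0)=1$, such that
$$
|\varphi_u(g_\Delta)|\le N^{-A_0/2}\tag{S.1}
$$
for every set $\Delta\ni u$ of at most $2d$ nodes, none of lower level than $u$.

There are at most $N^{2d+1}$ pairs $(u,\Delta)$. The failure probabilities below therefore permit a union bound when $A_0$ is large.

For a set $A'$ among the $A_u$ and $A_{u,l}$, let $\mathrm{av}_{A'}(g)$ be the mean of $(-1)^{g(a)}$ over $a\in A'\cap X$. Suppose that the partition is as in ② and $g$ is uniform on these coordinates. Hoeffding's inequality then gives
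$$
\mathbb P\{|\mathrm{av}_{A'}(g)|>1/\ell\}\le2\exp\{-\ell^2/(4t+4)\}.\tag{S.2}
$$

*Level 3.* Take $\varphi_u(g)=\mathbb 1\{g(u)=0\}$. Here $g_\Delta=1_\Delta$, so $\varphi_u(g_\Delta)=0$.

*Level 2, heavy.* Take $\varphi_u=(\mathrm{av}_{A_u})^L$. Given the partition, $r_u$ is uniform on $A_u\cap X$ and independent of $g_{\Delta\setminus u}$. Apply (S.2).

*Level 2, light.* Put $Y=Y_u\cap X$. Condition on the partition and on all $r_b$ with $b\ne u$. Since $Y_u$ contains no rich set, at most $My^\beta$ nodes have $\beta$ or more neighbors in $Y_u$. For any other node $b$ of level 2 or 3, the restriction $g_b|_Y$ has fewer than $\beta$ nonzero entries, and there are at most $y^\beta$ such vectors. As $\Delta$ varies, $g_{\Delta\setminus u}|_Y$ therefore takes at most
$$
(2My^\beta)^{2d}=\exp\{O(\log^2\ell)\}
$$
values. The vector $r_u|_Y$ is uniform. For each of these values, the probability that $g_\Delta|_Y$ has fewer than $|Y|/4$ nonzero entries is at most $e^{-|Y|/8}\le N^{-A_0/(16t+16)}$.

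Outside these events, choose coordinates greedily, each meeting at least a quarter of the supports not yet met. This gives a set $Y'\subseteq Y$ of size $O(\log^2\ell)\le L$ on which no $g_\Delta$ vanishes identically. Take $\varphi_u(g)=\mathbb 1\{g|_{Y'}=0\}$.

*Level 1.* Take $\varphi_u=\prod_{l\le L}\mathrm{av}_{A_{u,l}}$. Expand
$$
g_\Delta=1_{\Delta\cap X}+\sum_{b\notin X}\gamma_br_b .
$$
The coefficients depend only on the partition and on the bits of edges avoiding $X$. Call $l$ *active* if $\gamma_b=1$ for some $b\in J_{u,l}\setminus X$.

Condition on the classes of the nodes of $\Delta$. Each $b\in J_{u,l}\setminus\Delta$ falls in the class of $u$ and has $\gamma_b=1$ with probability $1/(2t+2)$, because $\gamma_b$ then includes the fair bit $\omega_{ub}$. These events are independent over $b$. At least $L-2d$ of the sets $J_{u,l}$ avoid $\Delta$. Each of these is inactive with probability at most $e^{-\beta/(2t+2)}\le1/\ell$, independently. Hence fewer than $L/2$ indices are active with probability at most
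$$
2^L\ell^{-(L/2-2d)}=N^{-A_0/2+o(1)} .
$$
Given the partition and the coefficients, $g_\Delta$ is uniform on $A_{u,l}\cap X$ for each active $l$. Outside the events in (S.2), we get $|\varphi_u(g_\Delta)|\le\ell^{-L/2}\le N^{-A_0/2}$. This proves the claim.

**⑤ An almost triangular matrix.** Fix an outcome for which ② and ④ hold. Put
$$
P_S(g)=\prod_{u\in S}\varphi_u(g+g_S).
$$
This function has degree at most $j$, is bounded by one, and satisfies $P_S(g_S)=1$.

Let the *height* of $S$ be its triple of node counts at levels 1, 2 and 3, ordered lexicographically. Suppose that $S'\ne S$ has height at most that of $S$. At the lowest level where the two sets differ, $S$ has at least as many nodes as $S'$, so it has a node $u\notin S'$ at that level. Applying (S.1) to $\Delta=S\triangle S'$ gives $|P_S(g_{S'})|\le N^{-A_0/2}$.

Thus $(P_S(g_{S'}))=I+F+F'$, where $\|F'\|\le RN^{-A_0/2}$. The matrix $F$ has entries bounded by one, supported on pairs where $S'$ is strictly higher than $S$. With $h=(d+1)^3$ we have $F^h=0$, so $\|(I+F)^{-1}\|\le hR^h$. Since $R\le(N+1)^d$, the matrix is invertible for $A_0$ large enough in terms of $d$. ∎

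### S.1.2 Auxiliary results for Proposition 4 and Theorem 5

The first result singles out one member of a set family at small cost. Its proof adapts the chain rule argument behind the entropy inequality of Han (1978).

**Proposition 7.** *Let $\mathcal B$ be a nonempty finite family of sets of size at most $j$, where $j\ge1$. There are $B_0\in\mathcal B$ and powers of two $K_a\ge2$, $a\in B_0$, such that*
$$
\sum_{B\in\mathcal B,\,B\ne B_0}\ \prod_{a\in B_0\setminus B}K_a^{-1}<1,\qquad\prod_{a\in B_0}K_a\le|\mathcal B|(4j)^{4j}.
$$

*Proof.* Consider words $w$ of length $j$, with blanks allowed, whose nonblank letters are distinct and form a member $B(w)$ of $\mathcal B$. There are at most $|\mathcal B|j^j$ such words. Draw one with probability $\mathbb P(w)\propto(4j)^{|B(w)|}$, and put $\pi_i(w)=\mathbb P(w_i\mid w_1,\dots,w_{i-1})$.

Let $B_0=B(w)$. At each nonblank position $i$, let $K_{w_i}$ be the least power of two that is at least $16j^2/\pi_i(w)$. Since $\prod_i\pi_i(w)=\mathbb P(w)\ge\{|\mathcal B|j^j(4j)^j\}^{-1}$, we have $\prod_aK_a\le|\mathcal B|(128j^4)^j$. This gives the second inequality.

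For disjoint sets of positions $I,J$, say that $w$ *fits* $(I,J)$ if it is nonblank on $I$ and blank on $J$. Let $n_{I,J}(w)$ count the words that agree with $w$ outside $I\cup J$ and are nonblank on $J$.

Given $B\ne B_0$, erase from $w$ the positions $I$ holding $B_0\setminus B$. Write the elements of $B\setminus B_0$ into these positions and, if more room is needed, into a set $J$ of blank positions. The result is a word for $B$ counted by $n_{I,J}(w)$. So the sum in the proposition is at most
$$
\sum_{\substack{(I,J)\ne(\emptyset,\emptyset)\\ w\text{ fits }(I,J)}}n_{I,J}(w)\prod_{i\in I}\frac{\pi_i(w)}{16j^2}.\tag{S.3}
$$

Fix $(I,J)$ and a class $\mathcal C$ of all words with given letters outside $I\cup J$. If $w\in\mathcal C$ fits, every word counted by $n_{I,J}(w)$ has at least $|B(w)|-|I|+|J|$ nonblank letters. Hence
$$
\mathbb P(w)\,n_{I,J}(w)\le(4j)^{|I|-|J|}\,\mathbb P(\mathcal C).
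$$
The fitting words in $\mathcal C$ differ only on $I$. Summing over these positions from last to first shows that the sum of $\prod_{i\in I}\pi_i(w)$ over these words is at most one. The expectation of (S.3) is therefore at most
$$
\sum_{(I,J)\ne(\emptyset,\emptyset)}(4j)^{-|I|-|J|}=\Big(1+\frac1{2j}\Big)^j-1<1 .
$$
Some word thus satisfies the first inequality. ∎

In the second result, a *literal* is a function $\pm x'_i$ on $\{\pm1\}^N$.

**Proposition 8.** *Suppose that $|\partial U|\ge2$ for every nonempty $U\subseteq H$. Let $x'\mapsto x$ be a bijection of $\{\pm1\}^N$. Assume that each visible $x_a$ is a literal, and that all $x_a$ and all $x_ax_b$ with $ab\in E$ have degree at most two in $x'$. Then every $x_a$ is a literal.*

*Proof.* We use induction on $|H|$, the case $H=\emptyset$ being trivial. Choose a visible node $a$ with a hidden neighbor, and assume without loss of generality that $x_a=x'_1$.

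For a neighbor $b$ of $a$, write $x_b=P+x'_1P'$ with $P,P'$ free of $x'_1$. Both $x_b$ and $x'_1x_b$ have degree at most two, so $P$ and $P'$ are affine. On each half $\{x'_1=\pm1\}$, the function $x_b$ is thus affine, $\pm1$-valued and nonconstant. Hence it is a literal there.

On each half, apply the induction hypothesis to $G-a$, with the neighbors of $a$ declared visible. The boundaries of the remaining hidden sets are unchanged. We find that every $x_b$ with $b\ne a$ equals a literal $\lambda_b^+$ on one half and a literal $\lambda_b^-$ on the other.

For an edge $bc$ avoiding $a$, the products $\mu^\pm=\lambda_b^\pm\lambda_c^\pm$ are signed monomials of degree two, and
$$
x_bx_c=\tfrac12(\mu^++\mu^-)+\tfrac12x'_1(\mu^+-\mu^-).
$$
The degree bound forces $\mu^+=\mu^-$. So the hidden set $\{b:\lambda_b^+\ne\lambda_b^-\}$ has its boundary contained in $\{a\}$, and must be empty. ∎

### S.1.3 Proof of Proposition 4

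Fix a reader $Z=Z_i$ and drop the index $i$. For a function $f$ of the nodes of $Z$, let $\Lambda f$ be the sum of $q_\emptyset f$ over the hidden nodes of $Z$.

**① Small sets can be read exactly.** Let $Y\subseteq Z$ with $|Y|\le c\kappa$. By (a) and Menger's theorem, $G[Z]$ contains $|Y|$ disjoint paths from $Y$ to $V\cap Z$, each meeting $V$ only at its end. Paths of length zero are allowed.

Take $q_\emptyset(z)=\exp\{-s\sum(z_a-z_b)^2\}$, where the sum is over the edges of these paths, and let $s\to\infty$. For $f$ depending only on $z_Y$, the limit of $\Lambda f$ is a positive constant times $f$ evaluated at the visible endpoints. So, for large $s$, the map $\Lambda$ is injective on functions of $z_Y$.

**② Counting on a grid.** Suppose that the proposition fails, and replace $\mathcal B$ by a minimal subfamily for which it fails. Then, generically, each of its signatures lies in the span of the others. Take $B_0$ and $K_a$ from Proposition 7, and put $K=\prod_aK_a\le2^{c\kappa}$.

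For each $a\in B_0$, choose $K_a$ values of the vector of couplings from $a$ to $Z$. Choose one value of all other parameters. This defines a grid of $K$ parameter points. For a generic choice, $\sigma(B_0)$ lies in the span of the other signatures at every grid point.

The signature $\sigma(B)$ does not depend on the couplings of probes outside $B$. Over the grid, it therefore takes at most $\prod_{a\in B_0\cap B}K_a$ values. The $K$ values of $\sigma(B_0)$ consequently span a space of dimension at most
$$
\sum_{B\ne B_0}\prod_{a\in B_0\cap B}K_a=K\sum_{B\ne B_0}\prod_{a\in B_0\setminus B}K_a^{-1}<K .
$$
They are dependent for generic choices of the grid, and hence for all choices.

On the other hand, $\sum_a\log_2K_a\le c\kappa$. By (a), we can give each $a\in B_0$ a set $Y_a$ of $\log_2K_a$ neighbors in $Z$, with these sets pairwise disjoint. Let the $K_a$ coupling vectors of $a$ be the indicators of the subsets of $Y_a$. Over the grid, the functions $\prod_{a\in B_0}\exp\{\sum_b\theta_{ab}z_b\}$ then form a basis of the functions of $z_Y$, where $Y=\bigcup_aY_a$. By ①, their images $\sigma(B_0)$ are independent for a suitable $q_\emptyset$. This is a contradiction. ∎

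### S.1.4 Proof of Theorem 5

In terms of the weights, the sets and maps considered here are semialgebraic. We use the following standard facts (van den Dries, 1998). A semialgebraic set of positive measure has an interior point. A semialgebraic relation has a semialgebraic selection, which is smooth off a set of lower dimension. Semialgebraic maps do not raise dimension. The frontier $\overline{\mathcal S}\setminus\mathcal S$ of a nonempty semialgebraic set has lower dimension than $\mathcal S$.

Only finitely many $G'$ have $D(G')\le D(G)$. If the theorem fails, there are therefore a graph $G'$, an open set $O$ and a smooth map $\psi$ on $O$ with this property: for each $\theta\in O$, the machine $(G',\psi(\theta))$ has the same visible distribution as $(G,\theta)$ but is not a relabeling of it. By Theorem 2, we may assume that all points of $O$ are $4$-complete.

Recode the states as $\pm1$, which is a linear change of parameters, and add a free constant parameter $\theta_\emptyset$. Then $q_\theta(x)=e^{\langle\theta,T(x)\rangle}$, where $T(x)$ lists $1$, the $x_a$, and the $x_ax_b$ for $ab\in E$. Put $f_{\mathbf v}(\theta)=\sum_{\mathbf h}q_\theta(\mathbf v,\mathbf h)$. Use primes for $G'$, and extend $O$ and $\psi$ to the constant parameter so that
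$$
f_{\mathbf v}=f'_{\mathbf v}\circ\psi\quad\text{for all }\mathbf v.\tag{S.4}
$$
By completeness, the Jacobian of $f$ has rank $D(G)+1$. Hence $D(G')=D(G)$, and after shrinking $O$ the map $\psi$ is a diffeomorphism onto a box.

Let $\xi_\emptyset,\xi_a,\xi_{ab}$ be the coordinate derivatives of $G'$, pulled back to $O$. Let $\mathcal E$ be the span of the functions $\theta\mapsto q_\theta(x)$ on $O$, and let $\mathcal E'$ be the span of the functions $\theta\mapsto q'_{\psi(\theta)}(x')$. Distinct exponentials are linearly independent, so these spaces have dimensions $2^N$ and $2^{N'}$.

**① The spaces $\mathcal E$ and $\mathcal E'$ coincide.** Let $\mathcal D$ be a differential operator on $O$ of order at most two, with smooth coefficients. Then $\mathcal Dq_\theta(x)=Q_\theta(x)q_\theta(x)$ for some $Q_\theta\in\mathcal P_4$. If $\mathcal D$ annihilates every $f_{\mathbf v}$, then $4$-completeness gives $Q_\theta=0$. So $\mathcal D$ annihilates $\mathcal E$.

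By (S.4), this applies to
$$
\xi_\emptyset-1,\qquad\xi_a^2-1\ \ (a\text{ a node of }G'),\qquad\xi_{ab}-\xi_a\xi_b\ \ (ab\text{ an edge of }G').
$$
It also applies to $\xi_a-\partial/\partial\theta_a$ for visible $a$.

A function annihilated by all the $\xi_a^2-1$ has the form $\sum_{x'}c_{x'}\exp\{\sum_a\theta'_ax'_a\}$, with coefficients free of the node parameters. The other displayed operators then force $\xi_\emptyset c_{x'}=c_{x'}$ and $\xi_{ab}c_{x'}=x'_ax'_bc_{x'}$. So the function lies in $\mathcal E'$, and $\mathcal E\subseteq\mathcal E'$.

If $N'\le N$, equality follows by dimension. If $G'$ is well connected, shrink $O$ to a box whose image consists of $4$-complete parameters, and exchange the roles of the two machines. In both cases $\mathcal E=\mathcal E'$ and $N=N'$.

**② The two exponential bases coincide.** This step is an elementary version of the analysis of roots of toric varieties (Demazure, 1970). Let $\xi$ be one of the pulled-back derivatives. It preserves $\mathcal E$, so $\xi q_\theta(x)=\sum_yM_{xy}q_\theta(y)$ for a constant matrix $M$. It commutes with $\xi_a$ for each visible $a$, and $\xi_a$ multiplies $q_\theta(x)$ by $x_a$. Hence $M_{xy}=0$ unless $x$ and $y$ agree on $V$.

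Since $\xi$ is a vector field, the function
$$
x\mapsto\frac{\xi q_\theta(x)}{q_\theta(x)}=\sum_\alpha e^{\langle\theta,\alpha\rangle}Q^\alpha(x),\qquad Q^\alpha(x)=\sum_{y:\,T(y)-T(x)=\alpha}M_{xy},
$$
lies in $\mathcal P_2$ for every $\theta\in O$. By independence of the exponentials, each $Q^\alpha$ lies in $\mathcal P_2$.

Suppose that $\alpha\ne0$ and $Q^\alpha(x)\ne0$. Then $\alpha=T(y)-T(x)$, where $y$ differs from $x$ on a nonempty hidden set $U$. The node coordinates of $\alpha$ determine $U$ and $x_U$. Its coordinates $-2x_ax_b$ on the edges leaving $U$ then determine $x_{\partial U}$. Since $|U|+|\partial U|\ge3$, the polynomial $Q^\alpha$ is supported on at most one eighth of the cube. But a nonzero polynomial of degree at most two is nonzero on at least one quarter of the cube. So $Q^\alpha=0$ for all $\alpha\ne0$, and $M$ is diagonal.

Each $q_\theta(x)$ is thus a joint eigenfunction of the pulled-back derivatives. The functions $q'_{\psi(\theta)}(x')$ form a basis of joint eigenfunctions with distinct joint eigenvalues. Hence there is a bijection $x'\mapsto x$ with $q'_{\psi(\theta)}(x')$ a constant multiple of $q_\theta(x)$. Comparing coefficients in (S.4) shows that the bijection preserves $\mathbf v$ and that the constants equal one. Therefore
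$$
\langle\theta,T(x)\rangle=\langle\psi(\theta),T'(x')\rangle\quad\text{for all }\theta\in O.\tag{S.5}
$$

**③ The bijection is a relabeling.** Since $O$ is open, (S.5) shows that every coordinate of $T(x)$ is a linear combination of the coordinates of $T'(x')$. By Proposition 8, the bijection is a signed permutation of coordinates. Each edge monomial of $G$ is then, up to sign, an edge monomial of $G'$. The two graphs have equally many edges, so the permutation is an isomorphism. By (S.5), $(G',\psi(\theta))$ is a relabeling of $(G,\theta)$. This contradicts the choice of $\psi$. ∎

### S.1.5 Proof of Theorem 6

Write $D=D(G)$. By Theorem 2, the map $\theta\mapsto p_\theta$ is generically an immersion. So the preimage of any semialgebraic set of dimension below $D$ is a null set.

(a) Let $\mathcal L$ be the set of limits of $p_\theta$ along sequences with $\|\theta\|\to\infty$. Map the parameters to $(0,1)^D$ by the logistic function. Then $\mathcal L$ is a projection of the frontier of the graph of $\theta\mapsto p_\theta$, so it has dimension below $D$. For almost every $\theta_0$, therefore, $p_{\theta_0}\notin\mathcal L$, the matrix $I(\theta_0)$ is nonsingular, and the conclusion of Theorem 5 holds.

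Let $\hat p$ be the empirical distribution. Any $\theta$ whose likelihood is at least that of $\theta_0$ satisfies $\mathrm{KL}(\hat p,p_\theta)\le\mathrm{KL}(\hat p,p_{\theta_0})$, and the right side tends to zero. So $p_\theta\to p_{\theta_0}$ uniformly over such $\theta$. Since $p_{\theta_0}\notin\mathcal L$, these parameters eventually form a compact set, which approaches the finite set of relabelings of $\theta_0$. Maximizers thus exist and are consistent after relabeling. The model is smooth and strictly positive on a finite sample space, so the limit law follows from van der Vaart (1998, Theorem 5.39).

(b) Let $G'$ be a candidate that is not $G$ up to a permutation of hidden nodes. If $D(G')\le D$, then by Theorem 5 almost every $p_{\theta_0}$ lies outside the model of $G'$. It also lies outside the frontier of that model, which has dimension below $D$. The supremum of the log-likelihood for $G'$ is then smaller than $\ell_n(G,\theta_0)$ by an amount of order $n$, with probability tending to one.

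If $D(G')>D$, the supremum exceeds $\ell_n(G,\theta_0)$ by at most $n\,\mathrm{KL}(\hat p,p_{\theta_0})=O_{\mathbb P}(1)$. The additional penalty is at least $\frac12\log n$. In both cases $G$ is preferred with probability tending to one. ∎
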